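# MAXIMAL GRADIENT GROWTH FROM SMALL DATA IN QUASI-VARIATIONAL INEQUALITIES WITH A CONSTRAINT ON THE TIME DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rest state $u\equiv0$ of the unforced quasi-variational inequality of Kenmochi, Shirakawa and Yamazaki with the constraint $|\nabla u_t|\le\rho(x,t,u)$. The lower-order term is assumed to vanish at $u=0$, and to be absent when the coefficient of $u_t$ is zero. In dimension $N\ge2$ and on any finite time interval, let $\gamma$ be any curve with $\gamma(0)=0$ and $|\gamma'(t)|\le\rho(x_0,t,0)$. We construct a smooth datum of arbitrarily small $C^1$-norm such that the gradient of every solution follows $\gamma$, up to an arbitrarily small error, on a set of positive measure near $x_0$. In particular, the gradient can grow at the maximal admissible speed, even for the constrained heat equation with constant coefficients. For $N=1$ the rest state is stable in the Lipschitz norm. The growth also occurs, along shear gradients, in the three-dimensional problem of Navier–Stokes type.

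AMS Subject Classification: 35K86, 35B35, 35K90, 49J40.

Keywords: quasi-variational, doubly nonlinear, gradient constraint, instability, laminate.

## 1 Introduction

Our subject is the pointwise size of the gradient in evolution problems that limit the speed at which the gradient may change.

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain and $0<T<\infty$. Put $Q:=\Omega\times(0,T)$, $H:=L^2(\Omega)$ and $V:=H^1_0(\Omega)$. N. Kenmochi–K. Shirakawa–N. Yamazaki [9, 10] treated the inclusion

$$
\begin{cases}
\tau_0u'-\operatorname{div}\big(a(x,t,u)\nabla u\big)+g(x,t,u)+\partial_*I_{K(u;t)}(u')\ni f\quad\text{in }V^*,\\
u(0)=u_0,
\end{cases}\tag{1.1}
$$

where $\tau_0\ge0$, and $\partial_*I_{K(u;t)}$ is the subdifferential of the indicator function of

$$
K(u;t):=\{z\in V\;;\ |\nabla z(x)|\le\rho(x,t,u(x,t))\ \text{ for a.a. }x\in\Omega\}.
$$

They proved solvability in [9], and studied the associated singular optimal control problems and their approximation in [10].

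The stability results of [10] are in $C([0,T];V)$, although the constraint is pointwise. With $\rho^*:=\sup\rho$, the constraint itself gives

$$
|\nabla u(x,t)|\le|\nabla u_0(x)|+\rho^*t.\tag{1.2}
$$

This bound makes no use of the equation. We ask:

**Question.** *If no force is applied and $\nabla u_0$ is uniformly small, does $\nabla u$ remain uniformly small? How much can* (1.2) *be improved?*

There are good reasons to expect a positive answer. Take $a\equiv\rho\equiv1$ and $f=g=0$. Then (1.1) generates a contraction semigroup in $V$, and the Dirichlet energy decreases. Without the constraint, and for $\tau_0>0$, we have the heat equation, for which $|\nabla u(t)|_\infty\le|\nabla u_0|_\infty$ in a convex domain. The constraint would seem only to slow the motion down.

Nevertheless, if $N\ge2$, then for all $T,\varepsilon>0$ there is $u_0\in C_0^\infty(\Omega)$ with $|u_0|_{C^1}\le\varepsilon$ whose solution satisfies

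$$
t-\varepsilon\le|\nabla u(t)|_\infty\le t+\varepsilon,\qquad\forall t\in[0,T].\tag{1.3}
$$

So the linear growth in (1.2) is attained, with the exact constant.

Doubly nonlinear inclusions with a monotone operator acting on $u'$ were studied by P. Colli–A. Visintin [4]. The class containing (1.1) was developed in [8, 9, 10], which are the works closest to ours. For constraints on $\nabla u$ itself, where a Lipschitz bound is part of the problem, see J. F. Rodrigues–L. Santos [12].

For $\tau_0=0$, the model case above is the gradient flow of a one-homogeneous functional. L. Bungert–M. Burger–A. Chambolle–M. Novaga [3] studied such flows and their extinction times. Here (1.3) shows that the dual norm of the datum does not bound the extinction time from above. We know of no earlier result on the Lipschitz stability of (1.1).

Our construction uses laminates. Their realization by oscillating functions is standard; see S. Müller–V. Šverák [11]. Their use to disprove a priori estimates is due to D. Faraco [6], S. Conti–D. Faraco–F. Maggi [5] and K. Astala–D. Faraco–L. Székelyhidi [1]; see A. Schikorra–A. Vincent [13] for a recent example. Convexity in two groups of variables was studied by R. J. Aumann–S. Hart [2] and L. Tartar [15]. We measure the error of an approximate solution by a Fenchel gap, in the spirit of the Brezis–Ekeland principle (cf. U. Stefanelli [14]).

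In contrast to those laminate constructions, which are stationary, our laminates take values in a space of time histories. The main difficulty is that a layer of amplitude $\delta$, left to itself, relaxes in a time of order $\delta$, whereas our structure has to work for the whole time $T\gg\delta$.

Let $f=0$ and $g(\cdot,\cdot,0)=0$, with $g\equiv0$ if $\tau_0=0$. Under the hypotheses of [10] on the coefficients, our contributions are the following.

(a) For $N\ge2$, every curve that starts at $0$ and obeys the speed limit $\rho(x_0,t,0)$ is approximately a gradient history of all solutions issuing from some small smooth datum (Theorem 5.1).

(b) Small gradients of the datum in $L^\infty$ give small gradients of the solutions in $L^p$ if and only if $p<\infty$ or $N=1$ (Theorems 5.1 and 5.2).

(c) Statement (a) holds for curves of shear gradients in the unforced problem of Navier–Stokes type (Theorem 6.1).

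The datum in (a) depends on $T$, on the curve and on the accuracy. We do not decide whether a single Lipschitz datum can produce unbounded growth as $t\to\infty$.

Section 2 contains the assumptions and the energy estimate. In Section 3 we solve a finite-dimensional problem on series and parallel combinations of scalar evolutions, which is the core of the paper. In Section 4 we turn its solution into approximate solutions in $\mathbb R^N$. Section 5 proves (a) and (b). Section 6 treats the constrained heat equation and the problem of Navier–Stokes type.

### Notation

We use $|z|_V:=|\nabla z|_H$, and $|\cdot|_p$ is the norm of $L^p(\Omega)$. The Euclidean norm of vectors and matrices, and the Lebesgue measure of sets, are written $|\cdot|$. A prime on a time-dependent function denotes its time derivative, and $r^+:=\max\{r,0\}$. We put

$$
\Phi(m,q):=|m|-m\cdot q.
$$

If $|q|\le1$, then $\Phi(m,q)\ge0$, with equality exactly when $m$ lies in the normal cone of the closed unit ball at $q$.

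## 2 Solvability and energy estimate for (1.1)

From now on $f=0$. We impose the following conditions. Apart from the last two requirements on $g$, they are those of [10, Section 6.1].

(*Assumption* $(\rho)$) $\rho\in C(\overline Q\times\mathbb R)$ satisfies $0<\rho_*\le\rho\le\rho^*$ and is Lipschitz in $(t,r)$, uniformly in $x$.

(*Assumption* $(a)$) $a\in C(\overline Q\times\mathbb R)$ satisfies $0<a_*\le a\le a^*$ and is Lipschitz in $(t,r)$, uniformly in $x$.

(*Assumption* $(g)$) $g$ is Lipschitz on $\overline Q\times\mathbb R$ and $g(\cdot,\cdot,0)=0$. If $\tau_0=0$, then $g\equiv0$.

Some restriction is needed when $\tau_0=0$. Indeed, take $a\equiv1$ and $g=-\lambda_1u$, where $\lambda_1$ is the first Dirichlet eigenvalue. Then the zero datum already has nonzero solutions.

**Definition 2.1.** Let $u_0\in V$. A function $u\in W^{1,2}(0,T;V)$ is a solution of $P(u_0)$ if $u(0)=u_0$ and, for a.a. $t$, we have $u'(t)\in K(u;t)$ and

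$$
\int_\Omega\big(\tau_0u'+g(x,t,u)\big)(u'-z)\,dx+\int_\Omega a(x,t,u)\nabla u\cdot\nabla(u'-z)\,dx\le0,\quad\forall z\in K(u;t).\tag{2.1}
$$

**Proposition 2.1** ([10, Proposition 6.1]). *Under $(\rho)$, $(a)$ and $(g)$, problem $P(u_0)$ has at least one solution for each $u_0\in V$.*

We do not need uniqueness. We always use the representative $\nabla u(x,t)=\nabla u_0(x)+\int_0^t\nabla u'(x,\tau)\,d\tau$, which is $\rho^*$-Lipschitz in $t$ for a.a. $x$. The symbol $C_0$ denotes constants that depend only on $\Omega$, $T$, $\tau_0$ and the constants in the assumptions.

**Lemma 2.1.** *Let $u$ solve $P(u_0)$, and put $\hat a(x,t):=a(x,t,u(x,t))$. Then:*

(I) *For every $z\in W^{1,2}(0,T;V)$,*

$$
\frac12\frac{d}{dt}\int_\Omega\hat a|\nabla z|^2dx\le\int_\Omega\hat a\nabla z\cdot\nabla z'\,dx+C_0|z|_V^2\quad\text{a.e. on }(0,T).
$$

(II) $\displaystyle\sup_{t\in[0,T]}|u(t)|_V^2+\tau_0\int_0^T|u'|_H^2\,dt\le C_0|u_0|_V^2.$

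(III) *If $|\nabla u_0|_\infty\le1$, then $|\nabla u|\le1+\rho^*T$ and $|u|_{L^\infty(Q)}^{N+2}\le C_0|u_0|_V^2$.*

*Proof.* The constraint and the boundary condition give $|u'|\le\rho^*\operatorname{diam}\Omega$. Hence $\hat a$ is Lipschitz in $t$ with $|\hat a'|\le C_0$, which gives (I).

For (II), take $z=0$ in (2.1) and use (I). If $\tau_0>0$, absorb the term containing $g$ by Young's inequality. Then apply Gronwall's lemma.

The first bound in (III) is (1.2). If $|u(x,t)|=M$ at some point, then $|u(\cdot,t)|\ge M/2$ on a ball of radius $M/(2+2\rho^*T)$. The second bound therefore follows from (II). □

## 3 Series and parallel combinations of scalar evolutions

Fix $\delta>0$ and $0<s_1\le S$. In this section and the next, time is denoted by $s$.

Choose $h\in(0,\delta/10]$ with $s_1\in h\mathbb N$. Choose also $S_1\in h\mathbb N$ with $S_1\ge S$, and define $n$ by $nh=S_1+2s_1$. Put $I_i:=(ih,(i+1)h)$. For $0\le k\le n$, let $E_k$ be the space of continuous functions on $[0,\infty)$ that are affine on every $I_i$ and vanish on $[kh,\infty)$. Thus $E_0=\{0\}$. We fix any norm $\|\cdot\|$ on the finite-dimensional space $E:=E_n$.

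A *state* is a pair $(p,m)\in E\times E$. One should think of $p$ as a gradient, of $m$ as the multiplier of the constraint, and of $p+m$ as the total flux. The states that obey the constitutive law and start from small data form the set

$$
\mathcal L:=\{(p,m)\in E\times E\;;\ |p(0)|<\delta,\ \ |p'|\le1\text{ and }|m|=mp'\text{ a.e.}\}.
$$

Vectors $(\xi,-\xi)$ with $\xi\in E$ are called *series directions*, and vectors $(0,\xi)$ are called *parallel directions*.

**Definition 3.1.** A *tree* is a finite binary tree labelled by states, such that every node $X$ with children $X_1,X_2$ satisfies

$$
X=\alpha X_1+(1-\alpha)X_2\quad\text{for some }\alpha\in(0,1),
$$

and $X_1-X_2$ is a series or a parallel direction. We denote by $Z$ the set of roots of trees all of whose leaves lie in $\mathcal L$.

Clearly $\mathcal L\subset Z=-Z$. Moreover, $Z$ contains the segment between any two of its points that have the same $p$, or the same $p+m$. The open convex set

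$$
U:=\{p\in E\;;\ |p(0)|<\delta/2,\ \ |p'|<1\text{ on each }I_i\}
$$

satisfies $U\times\{0\}\subset\mathcal L$.

The next lemma says that a small multiplier of either sign can be produced at any time, however late.

**Lemma 3.1.** *The set $Z$ is a neighborhood of $U\times\{0\}$ in $E\times E$.*

*Proof.* We prove by induction on $k=0,\dots,n$ the assertion

$$
(A_k)\qquad Z\cap(E\times E_k)\ \text{ is a neighborhood of }U\times\{0\}\text{ in }E\times E_k.
$$

Assertion $(A_0)$ is clear. Assume $(A_k)$ for some $k<n$. Let $b\in E_{k+1}$ equal $1$ at $kh$ and $0$ at the other grid points, so that $E_{k+1}=E_k\oplus\mathbb Rb$.

Call $p\in U$ *good* if there is $c_0>0$ such that $(q,cb)\in Z$ whenever $\|q-p\|<c_0$ and $0\le c<c_0$.

It suffices to show that every $p\in U$ is good. Indeed, since $Z=-Z$ and $U=-U$, we then have $(q,cb)\in Z$ for $q$ near $p$ and small $c$ of either sign. Taking midpoints with the states $(q,\xi)$, $\xi\in E_k$, given by $(A_k)$, we obtain $(A_{k+1})$.

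*Step 1: for each $p\in U$ there is a good $p^*\in U$ with $p^*-p\in E_k$.*

We have $|p(kh)|<\delta/2+kh$. Hence the numbers $p(kh)-(k-2j)h$, $j=0,\dots,k$, start below $\delta/2$ and end above $-\delta/2$. They increase in steps of $2h<\delta$, so we can fix $j$ with

$$
|p(kh)-(k-2j)h|<\delta/2.
$$

For small $\alpha>0$, let $p^*\in E$ coincide with $p$ on $[kh,\infty)$ and have the slopes

$$
(p^*)'=\begin{cases}-1+\alpha^2&\text{on }I_i,\ \ 0\le i\le j-2,\\ -1+2\alpha&\text{on }I_{j-1}\ \ (\text{if }j\ge1),\\ 1-\alpha&\text{on }I_i,\ \ j\le i\le k-1.\end{cases}
$$

As $\alpha\to0$, we have $p^*(0)\to p(kh)-(k-2j)h$. Fix $\alpha<1/(2k+3)$ so small that $p^*\in U$ and $p'>-1+2\alpha$ on $I_k$.

For $q$ near $p^*$, put $\beta:=(1+q'|_{I_{j-1}})/2$ if $j\ge1$, and $\beta:=\alpha$ if $j=0$. Then $\beta$ is near $\alpha$, and

$$
-1<q'\le-1+2\beta\ \text{ on }(0,jh),\qquad -1+2\beta<q'<1\ \text{ on }(jh,(k+1)h).
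$$

Define $d\in E_{k+1}$ by

$$
d'=-\frac{1+q'}{\beta}\ \text{ on }(0,jh),\qquad d'=-\frac{1-q'}{1-\beta}\ \text{ on }(jh,(k+1)h).
$$

Thus $-2\le d'<0$ on $(0,(k+1)h)$, and $d'=-2$ on $I_{j-1}$ if $j\ge1$. For $q=p^*$ we have $|d'|\le2\alpha$ outside $I_{j-1}\cup I_k$, so that $d(0)\le4h+2\alpha kh<5h$. Consequently $d(0)<\delta/2$ for $q$ near $p^*$.

Consider the two layers

$$
p_+:=q+\beta d,\qquad p_-:=q-(1-\beta)d.
$$

They satisfy $p_+-p_-=d\ge0$ and $|p_\pm(0)|<\delta$. Their slopes are

$$
\begin{aligned}
&p_+'=-1,\quad p_-'=-1-d'&&\text{on }(0,jh),\\
&p_-'=1,\quad\ \ \ p_+'=1+d'&&\text{on }(jh,(k+1)h),
\end{aligned}
$$

and $p_\pm=q$ afterwards. Hence $|p_\pm'|\le1$. Note that $p_-'=1$ also on $I_{j-1}$ if $j\ge1$.

Let $\sigma\in E$ take the value $p_-(ih)$ at $ih$ for $i<j$, and the value $p_+(ih)$ for $i\ge j$. Then $p_-\le\sigma\le p_+$. Almost everywhere, $\sigma<p_+$ only where $p_+'=-1$, and $\sigma>p_-$ only where $p_-'=1$. Therefore both states $(p_\pm,\sigma-p_\pm)$ lie in $\mathcal L$.

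These two states have the same total flux $\sigma$. Combining them with weights $1-\beta$ and $\beta$ gives $(q,\sigma-q)\in Z$. Here

$$
\sigma-q=c(q)b+\xi(q),\qquad c(q)=\beta d(kh)>0,\quad\xi(q)\in E_k,
$$

and $c(q)$, $\xi(q)$ are continuous in $q$.

By $(A_k)$, there is $\kappa>0$ such that $(q,-\kappa\xi(q))\in Z$ for $q$ near $p^*$. A convex combination of the last two states gives

$$
\Big(q,\frac{\kappa}{1+\kappa}c(q)b\Big)\in Z.
$$

Since also $(q,0)\in Z$, the path $p^*$ is good.

*Step 2: goodness propagates from $p^*$ to $p$.*

The segment $J:=[p,p^*]$ is a compact subset of $U$. By $(A_k)$, there is $r>0$ such that

$$
(q,\xi)\in Z\quad\text{if }\operatorname{dist}(q,J)<3r,\ \ \xi\in E_k,\ \ \|\xi\|<3r.\tag{3.1}
$$

Let $p_0,p_1\in J$ with $p_1$ good and $\|p_1-p_0\|<r$. Put $\xi:=p_1-p_0\in E_k$. For $q$ near $p_0$ and small $c\ge0$, the goodness of $p_1$ and (3.1) give, respectively,

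$$
(q+\xi-cb,\ 2cb)\in Z,\qquad(q-\xi+cb,\ 2\xi)\in Z.
$$

Both states have total flux $q+\xi+cb$. Hence their midpoint $(q,\xi+cb)$ lies in $Z$.

By (3.1), we also have $(q,-\xi)\in Z$. Taking the midpoint once more gives $(q,cb/2)\in Z$, so $p_0$ is good. After finitely many such steps along $J$, we conclude that $p$ is good. □

**Proposition 3.1.** *There are $\kappa>0$ and a tree with root $(0,0)$ and all leaves in $\mathcal L$, one leaf $(p,m)$ of which satisfies*

$$
p(s)=\min\{s,s_1\},\qquad m(s)=\kappa(s_1-s)^+,\qquad\forall s\in[0,S].\tag{3.2}
$$

*Proof.* Write $X\rightsquigarrow X'$ if $X$ is the root of a tree with one leaf $X'$ and all other leaves in $\mathcal L$. This relation is transitive. Moreover, $X\rightsquigarrow X'$ holds if $X'-X$ is a series or parallel direction and $X-c(X'-X)\in Z$ for some $c>0$.

By Lemma 3.1, there is a connected open set $W$ with $U\times\{0\}\subset W\subset Z$. Every vector of $E\times E$ is the sum of a series and a parallel direction. Hence each point of $W$ is related, in both orders and in two steps, to all points close to it. By connectedness, $(0,0)\rightsquigarrow X$ for all $X\in W$.

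Let $p\in E$ equal $\min\{s,s_1\}$ on $[0,S_1]$ and have slope $-1/2$ on $(S_1,nh)$. Let $m:=\kappa(s_1-s)^+$, where $0<\kappa<1$ and $\kappa s_1<\delta/2$. Then $Y:=(p,m)\in\mathcal L$ and $X:=(p+m,0)\in U\times\{0\}$.

Since $Y-X$ is a series direction and $W$ is open, we get $(0,0)\rightsquigarrow X\rightsquigarrow Y$. □

## 4 Approximate solutions with a prescribed gradient history

Throughout this section $N\ge2$.

**Definition 4.1.** A *pattern* on $[0,S]$ is a pair of finite sums

$$
w(y,s)=\sum_i\xi_i(s)\varphi_i(y),\qquad\sigma(y,s)=\sum_i\mu_i(s)\zeta_i(y).
$$

Here $\xi_i$ is Lipschitz, $\mu_i$ is bounded and measurable, $\varphi_i\in C_0^\infty(\mathbb R^N)$, and $\zeta_i\in C_0^\infty(\mathbb R^N;\mathbb R^N)$ with $\operatorname{div}\zeta_i=0$.

The *multiplier* of the pattern is $m:=\sigma-\nabla w$. The pattern is *admissible* if $|\nabla w'|\le1$ a.e. In that case its *defect* is

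$$
D(w,\sigma):=\int_0^S\!\!\int_{\mathbb R^N}\Phi(m,\nabla w')\,dy\,ds\ge0.
$$

The goal of the section is the following result. The essential point is that the defect is small relative to the measure of $G$.

**Proposition 4.1.** *Let $\Gamma:[0,S]\to\mathbb R^N$ be $1$-Lipschitz with $\Gamma(0)=0$, and let $\delta,\eta>0$. Then there are an admissible pattern $(w,\sigma)$ and a nonempty bounded open set $G$ such that*

$$
|\nabla w(\cdot,0)|\le\delta\ \text{ on }\mathbb R^N,\qquad|\nabla w-\Gamma|\le\delta\ \text{ on }G\times[0,S],\qquad D(w,\sigma)\le\eta|G|.\tag{4.1}
$$

We first realize the tree of Proposition 3.1 by the usual lamination procedure (cf. [11]).

**Lemma 4.1.** *Let $0<s_1\le S$, $\delta>0$, and let $e$ be a unit vector. There are $\kappa,c>0$ with the following property. For every $\eta_0\in(0,1)$ there are $\theta\in(1-\eta_0,1)$, an admissible pattern $(w,\sigma)$ and a bounded open set $O$ such that*

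$$
|O|\ge c,\qquad|\nabla w(\cdot,0)|\le\delta,\qquad D(w,\sigma)\le\eta_0,
$$

*and*

$$
\nabla w=\theta\min\{s,s_1\}e,\qquad m=\theta\kappa(s_1-s)^+e\qquad\text{on }O\times[0,S].
$$

*Proof.* Let $O'$ be a bounded open set, $\nu$ a unit vector, and $\alpha,\omega\in(0,1)$. There is $\varphi\in C_0^\infty(O')$ such that:

- $\nabla\varphi$ lies everywhere within distance $\omega$ of the segment $[-\alpha\nu,(1-\alpha)\nu]$;
- $\nabla\varphi=(1-\alpha)\nu$ on an open subset of $O'$ of measure at least $(1-\omega)\alpha|O'|$;
- $\nabla\varphi=-\alpha\nu$ on an open subset of $O'$ of measure at least $(1-\omega)(1-\alpha)|O'|$.

Indeed, take $\varphi=j^{-1}\chi(y)\vartheta(jy\cdot\nu)$, with a cutoff $\chi$, a smoothed periodic sawtooth $\vartheta$, and $j$ large.

Call $(\nabla w(y,\cdot),m(y,\cdot))$ the *local state* at $y$, and measure it in $W^{1,\infty}(0,S)\times L^\infty(0,S)$. Identify a state $(p,m)$ of Section 3 with $(pe,me)$. Fix a unit vector $e^\perp$ orthogonal to $e$.

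Start with the zero pattern, whose local state on the open unit cube is the root of the tree of Proposition 3.1. Suppose that a node $X=\alpha X_1+(1-\alpha)X_2$ is the local state on an open set $O'$. We modify the pattern in $O'$ as follows.

- If $X_1-X_2=(\xi,-\xi)$, take $\nu=e$ and add $\xi(s)\varphi(y)$ to $w$.
- If $X_1-X_2=(0,\xi)$, take $\nu=e^\perp$ and add to $\sigma$ the divergence-free field
$$\xi(s)\big[(e^\perp\cdot\nabla\varphi)e-(e\cdot\nabla\varphi)e^\perp\big].$$

In both cases the new local state equals $X_1$ and $X_2$ on the two open sets listed above. Throughout $O'$ it lies within $C\omega$ of $[X_1,X_2]$, where $C$ denotes constants depending only on the tree.

After all nodes have been treated, every local state is within $C\omega$ of the convex hull of the leaves. Inside the unit cube, it is a leaf except on a set of measure at most $C\omega$. The leaf (3.2) is taken on an open set $O$ whose measure is bounded below by some $c>0$, independent of $\omega\le1/2$.

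Now multiply the pattern by $\theta:=(1+C\omega)^{-1}$. It becomes admissible, and $|\nabla w(\cdot,0)|\le\delta$ for small $\omega$. Where the local state was a leaf $(p,m)$, the integrand of the defect is $\theta(1-\theta)|m|$. In the rest of the cube it is bounded, and outside the cube it vanishes. Hence $D\le C\omega$, and it remains to choose $\omega$ small. □

The second lemma shows that a background moving at full speed, with a nonzero multiplier, can carry any localized structure without changing it. The idea is to channel a large part of the multiplier through the structure.

**Lemma 4.2.** *Let $e$ be a unit vector, $A\in C_0^\infty(\mathbb R^N;\mathbb R^N)$, and $\lambda\in L^\infty(0,s_1)$ with $\lambda>0$ a.e. For each $\eta>0$ there is a divergence-free $\zeta\in C_0^\infty(\mathbb R^N;\mathbb R^N)$ such that*

$$
\int_0^{s_1}\!\!\int_{\mathbb R^N}\Phi\big(\lambda(s)(e+\zeta(y))-A(y),\,e\big)\,dy\,ds\le\eta.
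$$

*Proof.* We may assume $e=e_1$. Write $y=(y_1,\hat y)$, and let $\operatorname{supp}A\subset(-R,R)^N$.

For $k\ge0$ we have $\Phi(ke-A,e)\le2|A|$, and the left side tends to $0$ as $k\to\infty$. By dominated convergence, we can fix $k>0$ with

$$
\int_0^{s_1}\!\!\int_{\mathbb R^N}\Phi\big(\lambda(1+k)e-A,\,e\big)\,dy\,ds\le\eta/2.
$$

Choose $Y\in C_0^\infty(\mathbb R^{N-1};\mathbb R^{N-1})$ with $\operatorname{div}Y=k$ on $(-R,R)^{N-1}$ and $\operatorname{div}Y\ge-1/2$ everywhere. For instance, let the first component of $Y$ be a compactly supported function of $y_2$ with derivative $k$ on $(-R,R)$ and at least $-1/2$ elsewhere, multiplied by a cutoff in the remaining variables. Let the other components be zero.

Take $\chi\in C_0^\infty(\mathbb R;[0,1])$ with $\chi=1$ on $[-1,1]$. For $L\ge R$, put

$$
\zeta=(\zeta_1,\hat\zeta):=\Big(\chi(y_1/L)\operatorname{div}Y(\hat y),\ -L^{-1}\chi'(y_1/L)Y(\hat y)\Big).
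$$

This field is divergence-free and equals $ke$ on $(-R,R)^N$. Outside this cube $A=0$, and the integrand is at most

$$
\lambda\frac{|\hat\zeta|^2}{2(1+\zeta_1)}\le\lambda|\hat\zeta|^2.
$$

Since $\int|\hat\zeta|^2dy=O(1/L)$, the claim follows for large $L$. □

*Proof of Proposition 4.1.* Every $1$-Lipschitz curve is a uniform limit of polygons traversed at unit speed. To see this, on each interval of a fine partition run along the chord, overshoot, and return. We may therefore assume that $\Gamma$ is such a polygon, and argue by induction on the number of its sides.

Let $\Gamma(s)=se$ on the first side $[0,s_1]$. By the induction hypothesis, there are an admissible pattern $(w_1,\sigma_1)$ on $[s_1,S]$ and a set $G_1$ that satisfy (4.1) for the curve $\Gamma-\Gamma(s_1)$, with initial time $s_1$ and parameters $\delta/2$, $\eta/4$. If $s_1=S$, take instead the zero pattern and the unit cube.

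Let $\kappa,c$ be given by Lemma 4.1 for $s_1$, $S$, $\delta/2$ and $e$. Put

$$
\lambda(s):=\kappa(s_1-s)^+,\qquad A:=\nabla w_1(\cdot,s_1).
$$

Let $\zeta$ be given by Lemma 4.2 with tolerance $\eta|G_1|/4$. Define a pattern on $[0,S]$ by

$$
\hat w(y,s):=w_1(y,\max\{s,s_1\}),\qquad\hat\sigma(y,s):=\begin{cases}\lambda(s)\zeta(y),&s<s_1,\\ \sigma_1(y,s),&s>s_1.\end{cases}
$$

Choose an open cube $\mathcal C$ containing $G_1$ and the spatial supports of $\hat w$ and $\hat\sigma$.

Superpose this pattern on the background with gradient $\theta\min\{s,s_1\}e$ and multiplier $\theta\lambda e$, where $0<\theta\le1$. The time derivative of the resulting gradient is $\theta e$ for $s<s_1$ and $\nabla w_1'$ for $s>s_1$. Its norm is therefore at most $1$. The defect over $\mathcal C$ is

$$
I(\theta):=\int_0^{s_1}\!\!\int_{\mathcal C}\Phi\big(\lambda(\theta e+\zeta)-A,\ \theta e\big)\,dy\,ds+D(w_1,\sigma_1).
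$$

The function $I$ is continuous, and $I(1)\le\eta|G_1|/2$. Hence we can choose $\eta_0\in(0,1)$ so small that

$$
I(\theta)\le\tfrac34\eta|G_1|\ \text{ for }\theta\in(1-\eta_0,1),\qquad\eta_0s_1\le\frac\delta2,\qquad\eta_0\le\frac{\eta c|G_1|}{8|\mathcal C|}.
$$

Let $\theta$, $(w_0,\sigma_0)$ and $O$ be given by Lemma 4.1 for this $\eta_0$. Take finitely many disjoint cubes $y_i+r\mathcal C\subset O$ that fill at least half of $O$, and set

$$
w:=w_0+\sum_ir\,\hat w\Big(\frac{y-y_i}{r},s\Big),\qquad\sigma:=\sigma_0+\sum_i\hat\sigma\Big(\frac{y-y_i}r,s\Big),\qquad G:=\bigcup_i(y_i+rG_1).
$$

This pattern is admissible. We have $|\nabla w(\cdot,0)|\le\delta/2$, because $\nabla w_0(\cdot,0)=0$ on $O$. On $G\times[0,S]$,

$$
|\nabla w-\Gamma|\le(1-\theta)s_1+\delta/2\le\delta.
$$

Finally, $|G|\ge c|G_1|/(2|\mathcal C|)$, and therefore

$$
D(w,\sigma)\le\eta_0+I(\theta)\frac{|G|}{|G_1|}\le\eta|G|.\qquad\square
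$$

## 5 Instability and stability of the rest state

We can now state the main result.

**Theorem 5.1.** *Let $N\ge2$, and assume $(\rho)$, $(a)$ and $(g)$. Let $x_0\in\Omega$, and let $\gamma\in W^{1,\infty}(0,T;\mathbb R^N)$ satisfy*

$$
\gamma(0)=0,\qquad|\gamma'(t)|\le\rho(x_0,t,0)\quad\text{for a.a. }t\in(0,T).\tag{5.1}
$$

*Then for every $\varepsilon>0$ there is $u_0\in C_0^\infty(\Omega\cap B_\varepsilon(x_0))$ with $|u_0|_{C^1}\le\varepsilon$ such that, for every solution $u$ of $P(u_0)$, the set*

$$
\Big\{x\in\Omega\cap B_\varepsilon(x_0)\;;\ \max_{t\in[0,T]}|\nabla u(x,t)-\gamma(t)|\le\varepsilon\Big\}
$$

*has positive measure. In particular, $u_0$ can be chosen so that every solution satisfies*

$$
|\nabla u(t)|_\infty\ge\int_0^t\rho(x_0,\tau,0)\,d\tau-\varepsilon,\qquad\forall t\in[0,T].\tag{5.2}
$$

*Proof.* We may assume $\varepsilon\le1$. Put

$$
\rho_0(t):=\rho(x_0,t,0),\qquad a_0(t):=a(x_0,t,0),\qquad s(t):=\int_0^t\rho_0\,d\tau,\qquad S:=s(T).
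$$

By (5.1), the curve $\Gamma$ defined by $\Gamma(s(t))=\gamma(t)$ is $1$-Lipschitz. Let $(w,\sigma)$ and $G$ be given by Proposition 4.1 with $\delta:=\varepsilon/3$ and a number $\eta>0$ to be fixed at the end. Let $m$ be the multiplier of this pattern. Fix $\theta\in(0,1)$ with

$$
(1-\theta)S\le\delta,\qquad(1-\theta)|m|_{L^1(\mathbb R^N\times(0,S))}\le\eta|G|.
$$

For small $r>0$, define

$$
v(x,t):=\theta r\,w\Big(\frac{x-x_0}{r},s(t)\Big),\qquad\mu(x,t):=\theta\,m\Big(\frac{x-x_0}r,s(t)\Big),\qquad u_0:=v(\cdot,0).
$$

The functions $v$ and $\mu$ are supported in a ball $B$ with center $x_0$ and radius $O(r)$. They satisfy

$$
\operatorname{div}(\nabla v+\mu)=0,\qquad|\nabla v'|\le\theta\rho_0,\qquad|v|+|v'|=O(r),\qquad|\nabla v|+|\mu|=O(1).\tag{5.3}
$$

For small $r$, the datum $u_0$ has the required support and norm.

Let $u$ be any solution of $P(u_0)$. Below, $o(1)$ denotes quantities that tend to $0$ as $r\to0$, uniformly in $t$ and in $u$, while the pattern and $\theta$ are kept fixed. The constants $C_0$ do not depend on the pattern.

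*Step 1: comparison in $V$.* Since $|u_0|_V^2=O(r^N)$, Lemma 2.1(III) gives $|u|_{L^\infty(Q)}=o(1)$. Hence

$$
|\rho(x,t,u)-\rho_0(t)|+|\hat a(x,t)-a_0(t)|=o(1)\quad\text{on }B\times[0,T].\tag{5.4}
$$

Because $\theta<1$, it follows that $v'(t)\in K(u;t)$ for small $r$. Put $z:=u-v$, so that $z(0)=0$. Testing (2.1) with $v'(t)$ gives

$$
\int_\Omega\big(\tau_0u'+g(x,t,u)\big)z'\,dx+\int_\Omega\hat a\nabla u\cdot\nabla z'\,dx\le0.\tag{5.5}
$$

The first integral vanishes if $\tau_0=0$. If $\tau_0>0$, it equals $\tau_0|z'|_H^2+(\tau_0v'+g(\cdot,t,u),z')_H$, which is at least

$$
-\frac1{4\tau_0}\big|\tau_0v'+g(\cdot,t,u)\big|_H^2\ge-C_0|z|_V^2-o(1)r^N.
$$

By the first identity in (5.3), the second integral in (5.5) equals

$$
\int_\Omega\hat a\nabla z\cdot\nabla z'\,dx+\int_B(\hat a-a_0)\nabla v\cdot\nabla z'\,dx-a_0\int_B\mu\cdot\nabla z'\,dx.
$$

Since $|\nabla z'|\le2\rho^*$, the middle term is $o(1)r^N$ by (5.4). For the last term, the constraint on $\nabla u'$ and (5.4) give

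$$
\int_B\mu\cdot\nabla z'\,dx\le\mathcal E(t)+o(1)r^N,\qquad\mathcal E(t):=\int_B\big(\rho_0|\mu|-\mu\cdot\nabla v'\big)dx\ge0.
$$

A change of variables shows that

$$
\int_0^T\mathcal E\,dt=r^N\big(\theta^2D(w,\sigma)+\theta(1-\theta)|m|_{L^1}\big)\le2\eta r^N|G|.
$$

Combining these estimates with Lemma 2.1(I), we obtain

$$
\frac12\frac d{dt}\int_\Omega\hat a|\nabla z|^2dx\le C_0|z|_V^2+a^*\mathcal E(t)+o(1)r^N.
$$

Gronwall's lemma now yields, for all sufficiently small $r$,

$$
\sup_{t\in[0,T]}|z(t)|_V^2\le C_0\,\eta\,r^N|G|.\tag{5.6}
$$

*Step 2: pointwise comparison.* Let $\mathcal B$ be the set of $x\in\Omega$ with $\max_t|\nabla z(x,t)|>\delta$. For a.a. $x$, the function $\nabla z(x,\cdot)$ is $2\rho^*$-Lipschitz and vanishes at $t=0$. So for a.a. $x\in\mathcal B$ its norm exceeds $\delta/2$ on a time interval of length $\delta/(4\rho^*)$. By (5.6),

$$
\frac{\delta^3}{16\rho^*}|\mathcal B|\le C_0T\eta\,r^N|G|.
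$$

We fix $\eta$, depending only on $\delta$, $\rho^*$, $T$ and $C_0$, so that this implies $|\mathcal B|\le r^N|G|/2$.

The set $(x_0+rG)\setminus\mathcal B$ then has positive measure, and it lies in $\Omega\cap B_\varepsilon(x_0)$ for small $r$. On this set, for all $t\in[0,T]$,

$$
|\nabla u-\gamma|\le|\nabla z|+|\nabla v-\gamma|\le\delta+\delta+(1-\theta)S\le\varepsilon.
$$

The choice $\gamma(t)=s(t)e_1$ gives (5.2). □

The next theorem shows that the instability requires both the exponent $p=\infty$ and the dimension $N\ge2$.

**Theorem 5.2.** *Assume $(\rho)$, $(a)$ and $(g)$. Let $u_0\in V$ with $|\nabla u_0|_\infty<\infty$, and let $u$ be any solution of $P(u_0)$. Then the following hold for all $t\in[0,T]$.*

(I) *If $N\ge1$, $2\le p<\infty$ and $|\nabla u_0|_\infty\le1$, then $|\nabla u(t)|_p\le C_0|u_0|_V^{2/p}$.*

(II) *If $N=1$, then $|u_x(t)|_\infty\le|u_{0,x}|_\infty+C_0|u_0|_V^{2/3}$.*

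(III) *If $N=1$, $a\equiv1$ and $g\equiv0$, then $|u_x(t)|_\infty\le|u_{0,x}|_\infty$.*

*Proof.* Assertion (I) follows by interpolating between (II) and (III) of Lemma 2.1.

Let $N=1$ and $\Omega=(0,\ell)$. Fix a time at which (2.1) holds, and put

$$
\hat\rho:=\rho(x,t,u),\qquad\pi:=\hat au_x,\qquad F(x):=\int_0^x\big(\tau_0u'+g(y,t,u)\big)dy.
$$

After an integration by parts, (2.1) reads

$$
\int_\Omega(\pi-F)(u_x'-q)\,dx\le0\quad\text{whenever }|q|\le\hat\rho\text{ and }\int_\Omega q\,dx=0.
$$

Let $c$ be a median of $\pi-F$ for the measure $\hat\rho\,dx$, and put $\sigma:=F+c$. By the definition of a median, there is an allowed $q$ that equals $\hat\rho\operatorname{sign}(\sigma-\pi)$ on $\{\sigma\ne\pi\}$. For this $q$ the inequality becomes

$$
\int_\Omega\big(\hat\rho|\sigma-\pi|-(\sigma-\pi)u_x'\big)dx\le0.
$$

The integrand is non-negative, so

$$
u_x'=\hat\rho\operatorname{sign}(\sigma-\pi)\quad\text{a.e. on }\{\sigma\ne\pi\}.\tag{5.7}
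$$

Each of the sets $\{\pi-F\ge c\}$ and $\{\pi-F\le c\}$ has Lebesgue measure at least $\rho_*\ell/(2\rho^*)$. Thus $|c|\le C_0|\pi-F|_H$, and

$$
|\sigma|_\infty\le k(t):=C_0\big(\tau_0|u'(t)|_H+|u(t)|_V\big).
$$

Lemma 2.1(II) gives $\int_0^Tk^2dt\le C_0|u_0|_V^2$.

Let $R>0$ with $R\ge|u_{0,x}|_\infty$. If $k(t)<a_*R$, then (5.7) shows that $u_xu_x'<0$ a.e. on $\{|u_x|>R\}$. So $(|u_x|-R)^+$ can increase only at times with $k(t)\ge a_*R$, and then at a rate of at most $\rho^*$. By Chebyshev's inequality,

$$
|u_x(t)|_\infty\le R+C_0R^{-2}|u_0|_V^2.
$$

Taking $R=|u_{0,x}|_\infty+|u_0|_V^{2/3}$ proves (II) for $u_0\neq0$. The case $u_0=0$ is covered by Lemma 2.1(II).

For (III), put $R:=|u_{0,x}|_\infty$ and $j(r):=(|r|-R)^+\operatorname{sign}r$. Now $\pi=u_x$ and $\sigma_x=\tau_0u'$. Since $j$ is nondecreasing, (5.7) gives $(j(\sigma)-j(u_x))u_x'\ge0$. Therefore

$$
\frac12\frac d{dt}\int_\Omega j(u_x)^2dx=\int_\Omega j(u_x)u_x'\,dx\le\int_\Omega j(\sigma)u_x'\,dx=-\tau_0\int_\Omega\frac{dj}{dr}(\sigma)\,|u'|^2dx\le0.
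$$

As $j(u_{0,x})=0$, assertion (III) follows. □

**Remark 5.1.** A second space direction is used twice in Section 4: for the parallel splittings in Lemma 4.1, and for the field $\zeta$ in Lemma 4.2. In both places it allows the flux to be redistributed without changing its divergence.

## 6 Applications

### 6.1 The heat equation with a rate constraint

Let $a\equiv\rho\equiv1$, $g\equiv0$ and $\tau_0\ge0$. Adding the inequalities (2.1) for two solutions shows that their distance in $V$ does not increase. Hence $P(u_0)$ has a unique solution on $[0,\infty)$.

Define the time at which the constraint ceases to act by

$$
T_*(u_0):=\inf\{t_0\ge0\;;\ \tau_0u'=\Delta u\text{ in }V^*\text{ for a.a. }t>t_0\},\qquad\inf\emptyset:=\infty.
$$

For $\tau_0=0$, this is the extinction time.

**Corollary 6.1.** *Let $N\ge2$ and $\varepsilon>0$.*

(I) *For every $T>0$ there is $u_0\in C_0^\infty(\Omega)$ with $|u_0|_{C^1}\le\varepsilon$ whose solution satisfies* (1.3).

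(II) $\sup\{T_*(u_0)\;;\ u_0\in C_0^\infty(\Omega),\ |u_0|_{C^1}\le\varepsilon\}=\infty$.

*Proof.* Assertion (I) follows from (5.2) and (1.2).

For (II), fix $T_0>0$ and apply (I) with $T=T_0+1$ and $\varepsilon'\le\varepsilon$ in place of $\varepsilon$. Suppose that $T_*(u_0)<T_0$. Then

$$
T_0+1-\varepsilon'\le|\nabla u(T_0+1)|_\infty\le C|u(T_0)|_V\le C|u_0|_V\le C|\Omega|^{1/2}\varepsilon',
$$

with $C$ independent of $\varepsilon'$. The second inequality is the smoothing estimate for the heat equation if $\tau_0>0$, and is trivial if $\tau_0=0$. For small $\varepsilon'$ this is impossible. □

**Remark 6.1.** For $\tau_0=0$, the problem is the gradient flow in $V$ of

$$
J(u):=\sup\{(u,z)_V\;;\ z\in V,\ |\nabla z|\le1\}.
$$

The dual norm of $J$, in the sense of [3], is $|\nabla u|_\infty$. It is a lower bound for the extinction time, by the speed limit. Corollary 6.1 shows that, for $N\ge2$, this dual norm can increase at unit speed for an arbitrarily long time. It also shows that no finite function of the dual norm of the datum bounds the extinction time from above.

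### 6.2 The problem of Navier–Stokes type

Let $N=3$. Let $\boldsymbol{\mathcal D}_\sigma$ be the space of smooth, compactly supported, divergence-free fields in $\Omega$, and let $\boldsymbol V_\sigma$ be its closure in $[H_0^1(\Omega)]^3$. Let $\tau_0\ge0$, and let $\rho$ and $a$ satisfy $(\rho)$ and $(a)$ with $r\in\mathbb R^3$. Put

$$
\boldsymbol K(\boldsymbol u;t):=\{\boldsymbol z\in\boldsymbol V_\sigma\;;\ |\nabla\boldsymbol z|\le\rho(x,t,\boldsymbol u)\text{ a.e. in }\Omega\},\qquad(\nabla\boldsymbol z)_{ij}=\partial_jz_i.
$$

The unforced version of [10, (6.23)] asks for $\boldsymbol u\in W^{1,2}(0,T;\boldsymbol V_\sigma)$ with $\boldsymbol u(0)=\boldsymbol u_0$ such that, for a.a. $t$, we have $\boldsymbol u'(t)\in\boldsymbol K(\boldsymbol u;t)$ and

$$
\int_\Omega\big(\tau_0\boldsymbol u'+(\boldsymbol u\cdot\nabla)\boldsymbol u\big)\cdot(\boldsymbol u'-\boldsymbol z)\,dx+\int_\Omega a(x,t,\boldsymbol u)\nabla\boldsymbol u:\nabla(\boldsymbol u'-\boldsymbol z)\,dx\le0\tag{6.1}
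$$

for all $\boldsymbol z\in\boldsymbol K(\boldsymbol u;t)$. By [10, Proposition 6.5], a solution exists for every $\boldsymbol u_0\in\boldsymbol V_\sigma$.

**Theorem 6.1.** *Let $x_0\in\Omega$, and let $\boldsymbol b$ be a unit vector. Let $\gamma\in W^{1,\infty}(0,T;\mathbb R^3)$ satisfy* (5.1) *and $\gamma(t)\cdot\boldsymbol b=0$ for all $t$. Then for every $\varepsilon>0$ there is $\boldsymbol u_0\in\boldsymbol{\mathcal D}_\sigma$, supported in $B_\varepsilon(x_0)$, with*

$$
|\boldsymbol u_0|_{C^1}+|\boldsymbol u_0|_{H^2}\le\varepsilon,
$$

*such that every solution of* (6.1) *with this datum satisfies*

$$
\max_{t\in[0,T]}|\nabla\boldsymbol u(x,t)-\boldsymbol b\otimes\gamma(t)|\le\varepsilon
$$

*on a subset of $\Omega\cap B_\varepsilon(x_0)$ of positive measure.*

*Proof.* After a rotation, we may assume $\boldsymbol b=e_3$. Then the curve $\Gamma$ from the proof of Theorem 5.1 is planar.

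*Step 1: a solenoidal pattern.* Take $(w,\sigma)$ and $G$ from Proposition 4.1 in $\mathbb R^2$, with parameters $\delta/2$ and $\eta/3$. Subtract from $(w,\sigma)$ a translate of itself, far away in the $y_1$-direction. The new pattern, still denoted by $(w,\sigma)$, has twice the defect and otherwise satisfies the same bounds. In addition,

$$
W(y_1,y_2,s):=\int_{-\infty}^{y_1}w(\tau,y_2,s)\,d\tau
$$

has compact support.

For large $L$, let $\chi_L(y_3)\in[0,1]$ be a smooth cutoff that equals $1$ for $|y_3|\le L^2$ and $0$ for $|y_3|\ge L^2+L$. We choose it with first and second derivatives of size $O(1/L)$. Put

$$
\boldsymbol w:=\theta_L\big(-(\partial_3\chi_L)W,\ 0,\ \chi_Lw\big),\qquad\boldsymbol\sigma:=\theta_L\chi_L\,e_3\otimes(\sigma,0),\qquad\boldsymbol G:=G\times(-L^2,L^2),
$$

where $\theta_L:=(1+C/L)^{-1}$. The field $\boldsymbol w$ and the rows of $\boldsymbol\sigma$ are divergence-free. Moreover,

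$$
\nabla\boldsymbol w=\theta_L\chi_L\,e_3\otimes(\nabla w,0)+O(1/L),
$$

and the same holds for the time derivatives. So $|\nabla\boldsymbol w'|\le1$ for a suitable constant $C$.

Define the defect as before, using the Euclidean structure on matrices. The region $|y_3|\le L^2$ contributes at most $\frac23\eta|\boldsymbol G|+O(L)$, and the remaining region contributes $O(L)$. Since $|\boldsymbol G|=2L^2|G|$, for large $L$ the triple $(\boldsymbol w,\boldsymbol\sigma,\boldsymbol G)$ satisfies (4.1) with the curve $e_3\otimes\Gamma$.

*Step 2: comparison.* As before, $|\boldsymbol u'|\le\rho^*\operatorname{diam}\Omega$. Hence

$$
\Big|\int_\Omega(\boldsymbol u\cdot\nabla)\boldsymbol u\cdot\boldsymbol u'\,dx\Big|\le C_0|\nabla\boldsymbol u|_2^2,
$$

and Lemma 2.1 holds for (6.1) for every $\tau_0\ge0$.

Define $\boldsymbol v$, $\boldsymbol u_0$ and $\boldsymbol z=\boldsymbol u-\boldsymbol v$ as in the proof of Theorem 5.1. Then $\boldsymbol u_0\in\boldsymbol{\mathcal D}_\sigma$ and $|\boldsymbol u_0|_{H^2}=O(r^{1/2})$.

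The only new term in (5.5) is the convection term. We have $|\boldsymbol z'|+|\nabla\boldsymbol u|\le C_0$ and $|\boldsymbol z|_{L^\infty(Q)}=o(1)$. Therefore

$$
\begin{aligned}
\Big|\int_\Omega(\boldsymbol u\cdot\nabla)\boldsymbol u\cdot\boldsymbol z'\,dx\Big|
&\le C_0\int_\Omega\big(|\boldsymbol z||\nabla\boldsymbol z|+|\boldsymbol z||\nabla\boldsymbol v|+|\boldsymbol v||\nabla\boldsymbol u|\big)dx\\
&\le C_0|\nabla\boldsymbol z|_2^2+o(1)r^3.
\end{aligned}
$$

This has the same form as the terms already present, so (5.6) holds. Step 2 of the proof of Theorem 5.1 applies without change and gives the conclusion. □

## References

[1] K. Astala, D. Faraco and L. Székelyhidi, Jr., Convex integration and the $L^p$ theory of elliptic equations, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), **7** (2008), 1–50.

[2] R. J. Aumann and S. Hart, Bi-convexity and bi-martingales, Israel J. Math., **54** (1986), 159–180.

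[3] L. Bungert, M. Burger, A. Chambolle and M. Novaga, Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals, Anal. PDE, **14** (2021), 823–860.

[4] P. Colli and A. Visintin, On a class of doubly nonlinear evolution equations, Comm. Partial Differential Equations, **15** (1990), 737–756.

[5] S. Conti, D. Faraco and F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Ration. Mech. Anal., **175** (2005), 287–300.

[6] D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincaré Anal. Non Linéaire, **20** (2003), 889–909.

[7] N. Kenmochi, K. Shirakawa and N. Yamazaki, New class of doubly nonlinear evolution equations governed by time-dependent subdifferentials, *Solvability, Regularity, Optimal Control of Boundary Value Problems for PDEs*, 281–304, Springer INdAM Series, Vol. **22**, 2017.

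[8] N. Kenmochi, K. Shirakawa and N. Yamazaki, Singular optimal control problems for doubly nonlinear and quasi-variational evolution equations, Adv. Math. Sci. Appl., **26** (2017), 313–379. (A sequel to [7].)

[9] N. Kenmochi, K. Shirakawa and N. Yamazaki, Doubly nonlinear evolution inclusions of time-dependent subdifferentials –quasi-variational approach–, Adv. Math. Sci. Appl., **29** (2020), 311–343.

[10] N. Kenmochi, K. Shirakawa and N. Yamazaki, Approximate methods for singular optimal control problems of nonlinear evolution inclusions with quasi-variational structure, Adv. Math. Sci. Appl., **29** (2020), 419–457.

[11] S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math. (2), **157** (2003), 715–742.

[12] J. F. Rodrigues and L. Santos, Variational and quasi-variational inequalities with gradient type constraints, arXiv:1809.02059.

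[13] A. Schikorra and A. Vincent, Calderón–Zygmund estimates and their failure for PDE with linear growth, arXiv:2611.15636.

[14] U. Stefanelli, The Brezis–Ekeland principle for doubly nonlinear equations, SIAM J. Control Optim., **47** (2008), 1615–1642.

[15] L. Tartar, Some remarks on separately convex functions, *Microstructure and Phase Transition*, 191–204, IMA Vol. Math. Appl., Vol. **54**, Springer, New York, 1993.
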